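# A Short Proof of a Corrected Form of Paz's Representation Theorem for Marginalized DAGs

Claude

*Autonomous unpublished manuscript*

#### Abstract

Paz introduced generalized annotated graphs to represent the independency relation of a DAG marginalized over a subset of its variables. His main theorem says that a polynomial test on the annotated graph recovers this relation exactly. For the construction as printed the statement is false, as an example on eight vertices shows. We replace the annotations of the weak edges by explicit intersection graphs, leave the model and the test unchanged, and give a short self-contained proof of the theorem for every DAG, subset and triplet. A second short argument proves the equivalence for Paz's own construction after two local repairs.

## 1 Introduction

The independency relation of a Directed Acyclic Graph (DAG) $D$, restricted to a subset $S$ of its vertices, need not be the relation of any DAG on $S$. Paz [4] represents it by an undirected graph (UG) on $S$ in which certain "weak" edges $d$ carry graphs $G_d$ as annotations. His Theorem 1 states that a triplet over $S$ is represented in $D$ if and only if it passes a polynomial test, called MDT, on this annotated graph.

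In [4] the graphs $G_d$ come from a search for paths of minimum weight, followed by a substitution and a merging of vertices. The proof follows edge cuts and vertex cuts through these stages, and it imports the correctness of an algorithm from [3]. The merging step makes the theorem false as printed (Section 4.1), so some correction is unavoidable.

Our main result, Theorem 1, is Paz's statement with one change: each $G_d$ is defined by a one-line formula. The underlying UG, the other annotations and the MDT test are his, and $G_d$ is still a graph on vertices of $S$. The proof uses two lemmas of a few lines each, and it needs no weights, forbidden transitions or comparison of cuts. Theorem 2 gives the same equivalence for Paz's search, provided that the merging is omitted and all collider patterns are forbidden. Both proofs start from the moralization criterion of Lauritzen et al. [2], which is also the starting point of [4], and use no other result.

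Several ideas come from earlier work. Lemma 1 is in substance the correctness of Paz's algorithm in [3], which we reprove. Our sets $F(x)$ encode the latent projection of Verma and Pearl [7]. Paths in our $G_d$ play the part of the collider paths in the augmentation criterion of Richardson and Spirtes [6] and Richardson [5]. The device of taking colliders in the conditioning set itself, rather than among its ancestors, is used by Koster [1]; Zhao [8] gives a recent account of these notions. Those works concern mixed graphs and do not treat the MDT test. We know of no earlier proof or correction of Paz's theorem outside [4].

## 2 Preliminaries

### 2.1 Definitions and notations

Fix a finite DAG $D=(V,E)$ and a set $S\subseteq V$. The vertices of $L=V\setminus S$ are *latent*. Every vertex counts as its own ancestor and descendant. We write $\mathrm{an}(B)$ for the set of ancestors of vertices of $B$, and call $W$ *ancestral* if $\mathrm{an}(W)=W$. A path has distinct vertices and may have length zero; a walk may repeat vertices.

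Throughout, $t=(X;Y|Z)$ is a triplet of pairwise disjoint subsets of $S$, and

$$T=X\cup Y\cup Z,\qquad A=\mathrm{an}(T).$$

A path or walk is *open* if it runs from $X$ to $Y$ and avoids $Z$. The triplet $t$ is represented in a UG if that graph has no open path, or equivalently no open walk.

### 2.2 The DAG model

For an ancestral set $W$, the *moral graph* $M(W)$ is the UG on $W$ in which, for each $c\in W$, the vertex $c$ and its parents are made pairwise adjacent. Thus $W\subseteq W'$ implies $M(W)\subseteq M(W')$. Following [2, 4], $t$ is *represented in $D$* if and only if $M(A)$ has no open path.

Two vertices of $S$ are *linked in $W$* if $M(W)$ contains a path between them whose inner vertices are all latent.

### 2.3 Moral edges and ranges

An edge $e$ of $M(V)$ is *moral* if its ends are nonadjacent in $D$. Its *range* $r(e)$ consists of all descendants of the common children of its ends. Directly from the definitions, for every $B\subseteq V$,

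$$r(e)\cap B\neq\emptyset\iff e\text{ is an edge of }M(\mathrm{an}(B)).\tag{1}$$

Let $U$ be what remains of $V$ after deleting every range that is disjoint from $T$. Ranges are closed under taking descendants, so $U$ is ancestral. It contains $T$, and hence $A\subseteq U$.

**Lemma 1** *If $M(U)$ has an open path, then so does $M(A)$.*

*Proof:* The ends of a moral edge of $M(U)$ have a common child in $U$. Its range was therefore not deleted, so it meets $T$, and by (1) the edge lies in $M(A)$. It thus suffices to show that a shortest open path $\pi$ of $M(U)$ has all its vertices in $A$.

Otherwise let $c$ be the vertex of $\pi$ outside $A$ that comes last in a topological order of $D$. It is an inner vertex of $\pi$, and neither of its edges on $\pi$ is moral. No child of $c$ is on $\pi$, since such a child would be outside $A$ and later than $c$. So both neighbours of $c$ on $\pi$ are parents of $c$. They are adjacent in $M(U)$, and $\pi$ can be shortened, a contradiction. $\Box$

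## 3 An Annotated Graph Equivalent to the Marginalized DAG

### 3.1 Constructing $A_S(D)=(G_S(D),K_S(D))$

#### 3.1.1 The graph $G_S(D)$

The vertex set of $G_S(D)$ is $S$. Distinct vertices $u,v$ are adjacent if they are linked in $V$. The edge is *strong* if they are linked in $\mathrm{an}(\{u,v\})$, and *weak* otherwise. By (1), these are rules (a)–(c) of [4, Section 3.2.1].

#### 3.1.2 The graphs $G_d$ and the annotation $K_S(D)$

For $x\in S$, let $F(x)$ be the set of vertices from which a directed path with only latent inner vertices leads to $x$. In particular $F(x)$ contains $x$ and its parents.

For a pair $d=\{u,v\}\subseteq S$, let $G_d$ be the UG on $S$ in which distinct vertices $x,y$ are adjacent if and only if

$$F(x)\cap F(y)\cap(L\cup d)\neq\emptyset.\tag{2}$$

This definition is our only departure from [4]. As there, $K_S(D)$ consists of an element $(d,G_d)$ for each weak edge $d$, and a *degraded* element $(\emptyset,r(e)\cap S)$ for each moral edge $e$.

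#### 3.1.3 An example

Let $D$ have the arcs

$$u\to a\leftarrow h\to b\leftarrow k\to c\leftarrow v,\qquad a\to s\leftarrow c,$$

and let $L=\{h,k\}$. The moral edges $uh$, $hk$, $kv$, $ac$ have ranges $\{a,s\}$, $\{b\}$, $\{c,s\}$, $\{s\}$. The pair $d=\{u,v\}$ is a weak edge, linked through $h$ and $k$. The graph $G_d$ is the path $u-a-b-c-v$ together with the isolated vertex $s$.

#### 3.1.4 A property of the graphs $G_d$

**Lemma 2** *Let $W$ be ancestral and let $d=\{u,v\}\subseteq S$. If $G_d$ has a path from $u$ to $v$ with all its vertices in $W$, then $u$ and $v$ are linked in $W$.*

*Proof:* For $x$ on the path put $C_x=F(x)\cap(L\cup d)$, a subset of $W$. From every member of $C_x$ other than $x$, a directed path inside $C_x$ leads to a parent of $x$. Since $x$ and its parents are pairwise adjacent in $M(W)$, the set $C_x$ induces a connected subgraph of $M(W)$.

By (2), consecutive sets $C_x$ overlap, so their union is connected too. It contains $u$ and $v$, and all its other vertices are latent. $\Box$

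### 3.2 The relation represented by $A_S(D)$

#### 3.2.1 Algorithm MDT

Paz's test starts from $G_S(D)$ and proceeds as follows.

1. For each degraded element whose set is disjoint from $T$, delete the vertices of that set.
2. Delete each weak edge $d=\{u,v\}$, unless $G_d$ has a path from $u$ to $v$ whose inner vertices all lie in $T$.
3. Call the resulting graph $\Gamma$. The triplet $t$ is *represented in $A_S(D)$* if and only if $\Gamma$ has no open path.

In [4], step 2 is phrased in the equivalent form that $d$ is deleted when the vertices outside $T\cup d$ form a cutset between $u$ and $v$ in $G_d$. Since $T\subseteq S$, the vertex set of $\Gamma$ is $S\cap U$.

#### 3.2.2 The example (continued)

Take $t=(u;v|\{a,c,s\})$. Step 1 deletes $b$, and step 2 deletes the edge $uv$. The only vertices of $\Gamma$ outside $Z$ are $u$ and $v$, so $t$ is represented in $A_S(D)$.

It is also represented in $D$. Indeed, $M(A)$ is the union of the triangles $uah$, $kcv$ and $acs$, and removing $Z$ leaves only the edges $uh$ and $kv$.

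#### 3.2.3 The main theorem

**Theorem 1** *Let $D$ be a DAG, let $S$ be any subset of its vertices, and construct $A_S(D)$ with the graphs $G_d$ of (2). A triplet over $S$ is represented in $D$ if and only if it is represented in $A_S(D)$ through Algorithm MDT. The size of $A_S(D)$, and the times needed to construct it and to run MDT, are polynomial in $|V|$.*

*Proof:* We show that $\Gamma$ has an open path if and only if $M(A)$ has one.

*From $\Gamma$ to $M(A)$.* The ends $u,v$ of any edge of $\Gamma$ are linked in $U$. For a strong edge this holds because $\mathrm{an}(\{u,v\})\subseteq U$. For a weak edge it follows from step 2 and Lemma 2, because $T\cup\{u,v\}\subseteq U$. Latent vertices are not in $Z$, so an open path of $\Gamma$ expands into an open walk of $M(U)$. Now apply Lemma 1.

*From $M(A)$ to $\Gamma$.* Let $\pi$ be an open path of $M(A)$. For each edge $f$ of $\pi$ there is a vertex $c\in A$ such that each end of $f$ is $c$ or a parent of $c$. Follow a directed path from $c$ to $T$, and let $x_f$ be its first vertex in $S$ (possibly $c$ itself). Then $x_f\in S\cap A$, and both ends of $f$ lie in $F(x_f)$.

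Travel along $\pi$, writing down each vertex of $S$ as it is met and writing $x_f$ for each edge $f$. This gives a list of vertices of $S\cap A$ that begins in $X$ and ends in $Y$. Neighbouring entries $x,y$ come either from two edges meeting at a latent vertex, or from a vertex of $S$ and an edge incident with it. In both cases:

$$F(x)\cap F(y)\text{ contains a vertex of }\pi\text{ that is latent or is one of }x,y.\tag{3}$$

Strike out the entries that belong to $Z$. Let $u\ne v$ be neighbours in the shortened list, let $d=\{u,v\}$, and let $u,z_1,\dots,z_m,v$ be the corresponding stretch of the original list, where $m\geq0$. No $z_i$ lies on $\pi$, so within this stretch the vertex supplied by (3) always belongs to $L\cup d$. By (2), neighbouring entries of the stretch are equal or adjacent in $G_d$. Hence $G_d$ has a path from $u$ to $v$ with all inner vertices in $Z$.

By Lemma 2 with $W=V$, the pair $d$ is an edge of $G_S(D)$. It survives step 1 because $u,v\in A\subseteq U$, and step 2 because $Z\subseteq T$. So the shortened list, with immediate repetitions suppressed, is an open walk in $\Gamma$.

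*Complexity.* There are at most $|V|^2$ degraded elements and at most $|S|^2$ graphs $G_d$, each on $S$. Each range, each set $F(x)$ and each test for linkage takes one graph search. MDT takes one search per weak edge and a final one in $\Gamma$. $\Box$

## 4 The Original Construction and Final Comments

### 4.1 Two defects of the printed construction

Fix a weak edge $d=\{u,v\}$. Call a moral edge *proper* if its range is disjoint from $d$. The *weight* of a path is the number of proper moral edges on it. A path of $M(V)$ is *legal* if it stays in $L\cup d$, has neither $u$ nor $v$ as an inner vertex, and contains no forbidden transition. In [4], the forbidden transitions are the collider patterns $a\to c\leftarrow b$ for which $ab$ is a proper moral edge.

Paz's *search from $w$* starts with no edge marked and repeats the following step. Choose a legal path of minimum weight from $w$ to $v$ that uses no marked edge.

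- If there is no such path, stop.
- If its weight is zero, call $w$ *terminal* and stop.
- Otherwise mark its first proper moral edge, and orient that edge along the path. Its end farther from $w$ is its *head*.

The search is run from $u$ and from every head other than $v$.

The nodes of the graph $\hat G_d$ are $u$, $v$ and the oriented marked edges, and $u$ is regarded as its own head. A node with head $w$ is joined to every edge marked in the search from $w$. It is joined to $v$ if $w=v$ or $w$ is terminal. This is how we read the pseudocode of [4, Section 3.2.2.1], whose subscripts are not consistent; each starting vertex is processed once.

Finally, each node $e\neq u,v$ is replaced by copies of the vertices of $r(e)\cap S$, and the replacements of adjacent nodes are completely joined. All copies of the same vertex are then *merged*. The result is the printed $G_d$.

**The merging step makes the printed theorem false.** In the example of Section 3.1.3, the subgraph of $M(V)$ on $L\cup d$ is the path $u-h-k-v$. So $\hat G_d$ is the path through the nodes $u,\ uh,\ hk,\ kv,\ v$. The vertex $s$ lies in both $r(uh)$ and $r(kv)$, and merging its copies creates the path $u-s-v$ in $G_d$.

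For $t=(u;v|\{a,c,s\})$, MDT therefore keeps the edge $uv$ and rejects $t$. But $t$ is represented in $D$, by Section 3.2.2. This contradicts Theorem 1 and Lemma 4 of [4]. The example satisfies the standing assumptions there: every latent vertex is an ancestor of $S$, and every range meets $S$.

**Too few transitions are forbidden.** Take the arcs $u\to a\leftarrow v$, $a\to b\leftarrow v$ and $b\to s$, with $L=\{a,b\}$. The edge $uv$ is weak. Yet the path $u-a-b-v$ is legal and has no moral edge, because the parents of $b$ are adjacent in $D$. This contradicts Lemma 3(ii) of [4], on which the printed search from $u$ relies.

### 4.2 Correctness of the repaired construction

We make two repairs.

- **(R1)** Every collider pattern $a\to c\leftarrow b$ is a forbidden transition.
- **(R2)** Copies are not merged. In step 2 of MDT, a copy counts as lying in $T$ when its original does.

**Theorem 2** *Let $D$ be a DAG and let $S$ be any subset of its vertices. Construct the graphs $G_d$ by the search of Section 4.1, with repairs (R1) and (R2) and any choice among paths of equal weight. Then a triplet over $S$ is represented in $D$ if and only if it is represented in $A_S(D)$ through Algorithm MDT.*

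*Proof:* Let $d=\{u,v\}\subseteq U$ be a weak edge. By (R2) and (1), it survives step 2 exactly when $\hat G_d$ has a path from $u$ to $v$ whose inner nodes are edges of $M(A)$. We prove two claims.

(i) *If $d$ survives, then $u$ and $v$ are linked in $U$.* Take such a path of $\hat G_d$. Its nodes are vertices or edges of $M(U)$ within $L\cup d$. By construction, consecutive nodes are connected by legal paths of weight zero, whose ends are therefore in $U$. It suffices to show that each of these paths lies in $M(U)$.

Its moral edges are not proper, so by (1) they lie in $M(\mathrm{an}(d))\subseteq M(U)$. Removing them leaves stretches of arcs with ends in $U$. By (R1) such a stretch has no collider pattern, so each of its vertices is an ancestor of one of its ends and lies in $U$.

(ii) *If $u$ and $v$ are linked in $A$, then $d$ survives.* We follow the idea of [4, Lemma 3(iii)]. Let $\pi$ be a shortest path linking them in $A$. A collider pattern on $\pi$ could be bypassed in $M(A)$, so every final segment of $\pi$ is legal.

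Start at the node $u$ of $\hat G_d$, and suppose we have reached a node whose head $w$ is on $\pi$. If $w=v$ or $w$ is terminal, step to $v$. Otherwise the search from $w$ stopped for lack of a path, so it marked some edge $e$ on the segment of $\pi$ from $w$ to $v$. Step to the node $e$, which is an edge of $M(A)$. Its head lies on that segment and differs from $w$, since $e$ was oriented along a path starting at $w$. The heads thus advance along $\pi$, and we reach $v$.

By (i), the argument "from $\Gamma$ to $M(A)$" in Theorem 1 applies unchanged. Conversely, consecutive vertices of $S$ on an open path of $M(A)$ are linked in $A$. They are therefore adjacent in $G_S(D)$, and by (ii) they remain adjacent in $\Gamma$. So $\Gamma$ has an open path. $\Box$

### 4.3 Final comments

Repair (R2) enlarges the model slightly, since a vertex of $S$ may now occur several times in one annotation. Theorem 1 needs no such enlargement. It shows that Paz's model and test, exactly as he defined them, represent every marginalized DAG relation in polynomial space and time.

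We have not examined the further procedures of [4] for recognizing DAG-representable marginals and for conditioning, and we make no claim about them.
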